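\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\WADD}{\operatorname{WADD}}
\newcommand{\pr}{\operatorname{Pr}}

\begin{document}

\title{The Exact Tradeoff Between Transmissions and Delay in Quickest Change Detection with Dependent Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied in a network whose sensors are arbitrarily dependent and are pooled into possibly overlapping groups. Let $\gamma$ be the mean time to a false alarm. Suppose that the worst case delay may exceed the centralized optimum by only $\gamma^{-\eta+o(1)}$, where $\eta=\infty$ stands for exact optimality. The smallest possible number of transmissions per time slot before the change is shown to be $\gamma^{-\theta(\eta)+o(1)}$, and a single-letter formula for $\theta(\eta)$ is given for every model and every grouping. The lower bound allows arbitrary messages, feedback, randomization and timers. It is attained by local CUSUM tests which are in general not tuned to the true post-change distribution. For finite alphabets a sharp threshold is found: the required bit rate vanishes polynomially in $\gamma$ when $\eta$ is below a critical value, and it is bounded away from zero above that value. When the groups are the cliques of a graph, the exponent is bounded away from zero over all models on the graph if and only if the graph is decomposable.
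\end{abstract}

\section{Introduction}
A sensor network that watches for a rare event spends almost all of its life waiting. Its energy use is therefore governed by how often it transmits before anything has happened. Quickest change detection (QCD) is the standard model for this task. If a fusion center (FC) receives every observation, the CUSUM test minimizes the worst case average detection delay (WADD) under a false alarm constraint \cite{lorden,moustakides}.

For independent sensors, much communication can be saved at a small cost in delay. In the scheme of Mei \cite{mei} a sensor speaks only while its own CUSUM statistic is large, and the delay exceeds the optimum by $O(\sqrt{\log\gamma})$, where $\gamma$ is the mean time to a false alarm. Banerjee and Veeravalli \cite{banerjee} keep first-order optimality while also skipping observations. Fellouris and Moustakides \cite{fellouris} obtain a bounded loss at any fixed transmission rate. Local alerts which together guarantee that a global threshold crossing is noticed are a familiar tool in network monitoring \cite{dilman,huang,keren}, and we borrow this idea. Distributions that cannot be distinguished by their marginals govern zero-rate hypothesis testing \cite{han,shalaby,watanabe}, and they will also appear here.

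Chen, Blum and Sadler \cite{chen} asked for savings with dependent sensors and with no loss in delay. For a decomposable graphical model they write the log-likelihood ratio as a sum of $K$ clique statistics and send these by ordered transmissions \cite{blum}. Their procedure reproduces CUSUM, and for a large change it is guaranteed to save about half of the $K$ transmissions. It still transmits in every slot. Their work leaves open how many transmissions are really needed, how this number depends on the loss in delay that is tolerated, and whether decomposability matters. We answer these questions for a fixed network as $\gamma\to\infty$.

\subsection{Our Contributions}
The main result, given in Theorems \ref{th:ach} and \ref{th:conv}, is the optimal exponent of the transmission rate for every polynomially small excess delay, including zero. It needs no graphical structure and no restriction on the alphabets. The optimal local statistics come from a duality theorem. Theorem \ref{th:lossy} extends the tradeoff to larger delays. Theorem \ref{th:bits} shows that for finite alphabets the number of bits per slot jumps from polynomially small to a positive constant at an explicit precision. Theorem \ref{th:graph} shows that decomposability is exactly the condition for an exponent that is guaranteed by the graph alone.

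\subsection{Problem Formulation}
There are $M$ sensors, and $X_n$ is the vector of their observations in slot $n$. The sensors are pooled into groups $\C_1,\dots,\C_K$, which cover $\C_0=\{1,\dots,M\}$ and may overlap. Cliques and single sensors are two possible choices. Logarithms are natural.

\begin{assumption}\label{as:model}
The $X_n$ are independent, with law $f_0$ for $n<\tau$ and law $f_1$ for $n\ge\tau$, where $\tau$ is unknown. The two laws are known and mutually absolutely continuous, and $I=D(f_1\|f_0)\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:comm}
Group $k$ observes $X_{n,\C_k}$ at no cost. Each slot contains finitely many transmissions, and fresh public random numbers are drawn in each slot. Whether, when and what a group transmits is a measurable function of its own observations so far, all earlier transmissions and their times, and the random numbers so far. At the end of a slot the FC may raise the alarm, based on the transmissions and random numbers.
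\end{assumption}

Both assumptions hold throughout. Thus messages have unlimited size, feedback is free, and the timers used in ordering are allowed.

Let $\PP_\tau$ and $\E_\tau$ refer to a change at $\tau$, with $\tau=\infty$ for no change. Let $\mathcal F_n$ be generated by the observations and random numbers through slot $n$. The delay of an alarm time $T\ge1$ is
\begin{equation}
\WADD(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\E_\tau\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big],
\end{equation}
which is larger by one than the version in \cite{chen}. Put $L=\log(f_1/f_0)$ and $\Lambda(m,n)=\sum_{i=m+1}^nL(X_i)$. The centralized CUSUM test with threshold $b>0$ is
\begin{equation}
T_b=\inf\{n\ge1:V_n\ge e^b\},\qquad V_0=0,\qquad V_n=\max\{V_{n-1},1\}\,e^{L(X_n)}.
\end{equation}
Note that $\log V_n=\max_{m<n}\Lambda(m,n)$. We set $\gamma=\E_\infty T_b$ and $d_b=\WADD(T_b)=\E_1T_b$. No stopping time with $\E_\infty T\ge\gamma$ has delay below $d_b$ \cite{moustakides}. As $b\to\infty$ we have $\log\gamma\sim b$ and $d_b\sim b/I$ \cite{lorden}.

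We consider families of procedures, indexed by $b\to\infty$, with $\gamma\le\E_\infty T<\infty$. The excess delay and the transmission rate are
\begin{equation}
\varepsilon=\WADD(T)-d_b,\qquad
\rho=\frac{\E_\infty[\text{number of transmissions in slots }1,\dots,T]}{\E_\infty T}.
\end{equation}
A family has \emph{precision} $\eta\in(0,\infty)$ if $\varepsilon\le\gamma^{-\eta+o(1)}$. It has precision $\infty$ if $\varepsilon=0$.

Let $\Q$ be the convex set of laws $Q$ of one observation vector for which $D(Q\|f_0)$ and $E_Q|L|$ are finite. Here $E_Q$ denotes expectation under $Q$. Write
\begin{equation}
\ell(Q)=E_QL,\qquad D_k(Q)=D(Q_{\C_k}\|f_{0,\C_k}),\quad k=0,\dots,K,
\end{equation}
where the subscript $\C_k$ denotes a marginal. Then $D(Q\|f_1)=D_0(Q)-\ell(Q)$. We will prove that the smallest rate at precision $\eta$ is $\gamma^{-\theta(\eta)+o(1)}$, where
\begin{equation}\label{eq:theta}
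\boxed{\ \theta(\eta)=\inf\left\{\frac{\max_{1\le k\le K}D_k(Q)}{\ell(Q)}\ :\ Q\in\Q,\ \ \ell(Q)>0,\ \ D(Q\|f_1)\le\eta\,\ell(Q)\right\}.\ }
\end{equation}
The last constraint is absent when $\eta=\infty$, so $\theta(\infty)=\inf_{\eta<\infty}\theta(\eta)$. Put $I_k=D_k(f_1)$ and $I_{\max}=\max_{k\ge1}I_k$. The choice $Q=f_1$ gives
\begin{equation}\label{eq:upper}
\theta(\eta)\le I_{\max}/I.
\end{equation}

The formula has a simple meaning. A stretch of $b/\ell(Q)$ observations that looks like $Q$ sets off CUSUM. Before the change, group $k$ sees its part of such a stretch at rate about $\gamma^{-D_k(Q)/\ell(Q)}$, and some group has to react. The last constraint exempts the stretches that are too rare after the change to affect the delay.

\subsection{Paper Organization}
Section \ref{sec:dual} constructs the local statistics and Section \ref{sec:ach} uses them to attain (\ref{eq:theta}). Section \ref{sec:conv} contains the lower bound. Section \ref{sec:bits} counts bits, and Section \ref{sec:graph} treats graphical models. Two examples are evaluated in Section \ref{sec:num}, and Section \ref{sec:concl} concludes.

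\section{Local Factorizations of the Likelihood Ratio}\label{sec:dual}
In \cite{chen}, $L$ is split into local terms. It turns out to be enough to bound $L$ from above by such terms and one global remainder. The following lemma finds the best such bound. It is in the spirit of the factorization duality for Brascamp--Lieb inequalities \cite{carbery}.

\begin{lemma}\label{lem:dual}
Let $\eta\in(0,\infty]$ and $\theta=\theta(\eta)>0$. There are numbers $c_k\ge0$ and positive functions $r_k(x_{\C_k})$ with $E_{f_0}r_k=1$, for $k=0,\dots,K$, such that
\begin{equation}\label{eq:factor}
L\le\sum_{k=0}^Kc_k\log r_k\quad\text{a.s.},\qquad (1+\eta)c_0+\theta\sum_{k=1}^Kc_k=1,\qquad \sum_{k=1}^Kc_k>0.
\end{equation}
If $\eta=\infty$, the terms with $k=0$ are omitted.
\end{lemma}

\begin{IEEEproof}
When $\eta=\infty$, omit the index $0$ everywhere. Put $\theta_0=1+\eta$ and $\theta_k=\theta$ for $k\ge1$. The functions $h_k=D_k/\theta_k-\ell$ are finite and convex on $\Q$. By (\ref{eq:theta}), no $Q$ makes all of them negative. Hence the set of vectors $y$ satisfying $y_k>h_k(Q)$ for all $k$ and some $Q$ is convex, closed under increasing any coordinate, and does not contain the origin. A separating hyperplane gives a probability vector $(\lambda_k)$ with $\sum_k\lambda_kh_k\ge0$ on $\Q$. Since $h_0(f_1)<0$, we have $\lambda_0<1$. The numbers $c_k=\lambda_k/\theta_k$ therefore satisfy the last two conditions in (\ref{eq:factor}), and
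\begin{equation}\label{eq:entropic}
\ell(Q)\le\sum_kc_kD_k(Q),\qquad Q\in\Q.
\end{equation}

Let $\mathcal U$ be the convex set of tuples of bounded functions $u_k(x_{\C_k})$ with $E_{f_0}e^{u_k}\le1$. The Donsker--Varadhan formula says that $D_k(Q)$ is the supremum of $E_Qu_k$ over such $u_k$. Let $\Q_j\subset\Q$ consist of the laws supported on $\{|L|\le2^j\}$ whose density with respect to $f_0$ is at most $2^j$. For large $j$ these densities form a nonempty, convex and weakly compact subset of $L^2(f_0)$.

The payoff $E_Q[\sum_kc_ku_k-L]$ is affine in each argument and weakly continuous in $Q$. By the minimax theorem \cite{fan}, its minimum over $\Q_j$ and its supremum over $\mathcal U$ may be exchanged. By (\ref{eq:entropic}) there is thus $u^j\in\mathcal U$ whose payoff is at least $-2^{-j}$ against every $Q\in\Q_j$. The set
\[
\Big\{|L|\le2^j,\ \ \sum_kc_ku^j_k-L<-2^{-j}\Big\}
\]
has $f_0$-probability less than $2^{-j}$. Otherwise $f_0$ conditioned on this set would belong to $\Q_j$ and give a smaller payoff. The Borel--Cantelli lemma now shows that $\liminf_j\sum_kc_ku_k^j\ge L$ a.s.

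Each sequence $(e^{u_k^j})_j$ is bounded in $L^1(f_0)$. By the theorem of Koml\'os \cite{komlos}, there is one subsequence along which the Ces\`aro means of all these sequences converge a.s. The limits $r_k$ are functions of $x_{\C_k}$, and $E_{f_0}r_k\le1$ by Fatou's lemma. Concavity of the logarithm gives $\sum_{k:c_k>0}c_k\log r_k\ge L$ a.s. In particular $r_k>0$ a.s.\ whenever $c_k>0$. Dividing these $r_k$ by their means preserves the inequality. When $c_k=0$ we take $r_k=1$.
\end{IEEEproof}

\section{Communication-Efficient QCD Using Local Alerts}\label{sec:ach}
Each $r_k$ is the likelihood ratio of a fictitious change that group $k$ can test for by itself. Put $G_k(m,n)=\sum_{i=m+1}^n\log r_k(X_{i,\C_k})$. In Algorithm \ref{alg} every group stores its observations and stays silent until one of these local tests fires. The function $r_0$ is used only in the analysis.

\begin{algorithm}
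\caption{alert-CUSUM.}\label{alg}
\begin{algorithmic}[1]
\Require thresholds $a,b>0$ and functions $r_1,\dots,r_K$.
\For{$n=1,2,\dots$}
\State Each group $k$ updates its local CUSUM statistic $\max_{0\le m\le n}G_k(m,n)$.
\State If it is at least $a$, group $k$ sends the largest $t$ with $G_k(n-t,n)\ge a$.
\If{some value was sent}
\State The FC broadcasts the largest value $t$ that it received.
\State Each group sends its last $t$ observations, one per transmission.
\State The FC raises the alarm if $\Lambda(n-s,n)\ge b$ for some $s\le t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ach}
Let $\eta\in(0,\infty]$ and $\theta=\theta(\eta)>0$. Run Algorithm \ref{alg} with the functions of Lemma \ref{lem:dual} and $a=\theta b$. For large $b$ we have $\gamma\le\E_\infty T<\infty$ and
\begin{equation}
\rho=O(b^2e^{-\theta b}),\qquad \varepsilon=O(b^2e^{-\eta b}).
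\end{equation}
If $\eta=\infty$, then $T=T_b$ a.s.\ for every change time.
\end{theorem}

When $\theta(\eta)=0$, sending every observation attains the exponent.

\begin{IEEEproof}
An alarm implies $V_n\ge e^b$, so $T\ge T_b$ and $\E_\infty T\ge\gamma$.

\emph{Transmissions.} Charge $1+Kt$ transmissions to every triple $(k,m,t)$ with $T>m$ and $G_k(m,m+t)\ge a$. These charges cover everything that is sent. The two conditions are independent, so
\begin{equation}\label{eq:count}
\rho\le\sum_{k=1}^K\sum_{t\ge1}(1+Kt)\,\PP_\infty(G_k(0,t)\ge a).
\end{equation}
A group with $r_k=1$ a.s.\ contributes nothing. For the others $\beta_k=E_{f_0}\sqrt{r_k}<1$, and Markov's inequality bounds the probability by $\min\{e^{-a},\beta_k^t\}$. Hence $\rho=O(a^2e^{-a})$.

\emph{Delay.} Let $T'$ be the first $n$ at which some $m<n$ and some $k\ge1$ satisfy both $\Lambda(m,n)\ge b$ and $G_k(m,n)\ge a$. Then $T\le T'$. Discarding the windows that begin before the change can only postpone $T'$, so $\WADD(T)\le\E_1T'$.

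Let $n=T_b$ and choose $m<n$ with $\Lambda(m,n)=b+y$, where $y\ge0$. If $T'>T_b$, then $G_k(m,n)<\theta b$ for all $k\ge1$. For $\eta=\infty$, (\ref{eq:factor}) would give $\Lambda(m,n)<b$. So in this case $T=T'=T_b$ a.s. For finite $\eta$, (\ref{eq:factor}) gives
\[
b+y<c_0G_0(m,n)+\big(1-(1+\eta)c_0\big)b.
\]
This forces $c_0>0$. Since $c_0\le1$, it also gives
\[
G_0(m,n)>(1+\eta)b+y=\Lambda(m,n)+\eta b.
\]
Under $\PP_1$, the process $e^{G_0(m,n)-\Lambda(m,n)}$, $n\ge m$, is a positive martingale with mean one, and it is independent of $\{T_b>m\}$. The maximal inequality and a union bound over $m$ yield
\begin{equation}
p=\PP_1(T'>T_b)\le\sum_{m\ge0}\PP_1(T_b>m)\,e^{-\eta b}=d_be^{-\eta b}.
\end{equation}

Now restart CUSUM after each of its alarms. The resulting cycles are i.i.d.\ with mean length $d_b$. With probability $1-p$ a cycle contains a window of the kind that defines $T'$. Wald's identity gives $\E_1T'\le d_b/(1-p)$, so $\varepsilon\le d_bp/(1-p)=O(b^2e^{-\eta b})$.

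Finally, $\PP_1(T'\le n)>0$ for some $n$, and hence $\PP_\infty(T'\le n)>0$. Considering disjoint blocks of length $n$ shows that $\E_\infty T<\infty$.
\end{IEEEproof}

\section{Lower Bound on the Transmission Rate}\label{sec:conv}

\subsection{The Cost of Ignoring a CUSUM Alarm}
A nearly optimal procedure is not required to imitate CUSUM. We first show that it can nevertheless seldom continue when $V_n$ is well above the threshold. The proof follows the optimal stopping argument of Moustakides \cite{moustakides} and keeps a remainder term.

\begin{lemma}\label{lem:stab}
If $\gamma\le\E_\infty T<\infty$, then
\begin{equation}\label{eq:stab}
\E_\infty\sum_{n=0}^{T-1}(V_n-e^b)^+\le\varepsilon\,\E_\infty T.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume $\varepsilon<\infty$. By induction, $\max\{V_n,1\}=\sum_{m=0}^n(1-V_m)^+e^{\Lambda(m,n)}$. Summing over $n<T$ and changing measure gives
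\begin{align}
\E_\infty\sum_{n<T}\max\{V_n,1\}
&=\sum_{m\ge0}\E_\infty\Big[(1-V_m)^+\,\E_{m+1}\big[(T-m)^+\mid\mathcal F_m\big]\Big]\notag\\
&\le\WADD(T)\ \E_\infty\sum_{m<T}(1-V_m)^+.
\end{align}
Equality holds for $T_b$, which starts afresh whenever $V_m<1$. The nondecreasing function $\varphi(v)=\max\{v,1\}-d_b(1-v)^+$ therefore satisfies
\begin{equation}\label{eq:phi}
\E_\infty\sum_{n<T}\varphi(V_n)\le\varepsilon\,\E_\infty T,\qquad \E_\infty\sum_{n<T_b}\varphi(V_n)=0.
\end{equation}

Start the recursion at $V_0=v$ and let $\zeta=\inf\{n\ge0:V_n\ge e^b\}$. For real $\mu$ define
\[
U(v)=\inf_{0\le\sigma\le\zeta}\E_\infty\sum_{n<\sigma}\big(\varphi(V_n)-\mu\big),\qquad
\Psi(v)=\varphi(v)-\mu+E_{f_0}U\big(\max\{v,1\}e^L\big),
\]
where $\sigma$ runs over stopping times. Lowering $v$ lowers the whole path, so it enlarges the set of allowed $\sigma$ and reduces the cost of each. Thus $U$ and $\Psi-\varphi$ are nondecreasing. Also $\E_\infty\zeta\le\gamma$, so $U$ is bounded and is $\gamma$-Lipschitz in $\mu$. Clearly $U\le0$, with $U=0$ on $[e^b,\infty)$. On $[0,e^b)$ the Bellman equation reads $U=\min\{0,\Psi\}$.

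For $\mu=\varphi(0)$ we have $U=0$ and $\Psi(e^b)>0$. For $\mu=e^b$ we have $\Psi(e^b)\le0$. By continuity we may fix $\mu$ with $\Psi(e^b)=0$. Monotonicity then gives
\[
\Psi(v)-U(v)=0\quad(v<e^b),\qquad \Psi(v)-U(v)\ge v-e^b\quad(v\ge e^b).
\]
Return to $V_0=0$. Since $U$ is bounded and $T$ is integrable, optional stopping gives
\begin{equation}\label{eq:dynkin}
\E_\infty\sum_{n<T}(\Psi-U)(V_n)=\E_\infty U(V_T)-U(0)-\mu\,\E_\infty T+\E_\infty\sum_{n<T}\varphi(V_n).
\end{equation}
For $T_b$ this reads $U(0)=-\mu\gamma$, so $\mu\ge0$. For the given $T$, the first three terms on the right add up to at most $\mu(\gamma-\E_\infty T)\le0$. Now (\ref{eq:phi}) proves (\ref{eq:stab}).
\end{IEEEproof}

\subsection{The Matching Lower Bound}
\begin{theorem}\label{th:conv}
Every family of procedures with precision $\eta\in(0,\infty]$ satisfies $\rho\ge\gamma^{-\theta(\eta)-o(1)}$. Hence the optimal exponent of the transmission rate is exactly $\theta(\eta)$.
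\end{theorem}

\begin{IEEEproof}
We insert a block of $t$ observations at a typical moment of a run. Choose $m\ge0$ with probability $\PP_\infty(T>m)/\E_\infty T$. Draw the history through slot $m$ from $\PP_\infty(\cdot\mid T>m)$, and draw the random numbers of the next $t$ slots. Call all of this the \emph{context}. Then continue the procedure on $t$ i.i.d.\ observations with law $Q\in\Q$, independent of the context. Write $\pr_Q$ for the resulting law, $\Lambda$ for the sum of $L$ over the block, and $\mathsf A$ for the event that the alarm is raised in the block.

When $Q=f_0$ the block continues a run with no change. Each slot lies in at most $t$ blocks. Together with Lemma \ref{lem:stab} this gives
\begin{equation}\label{eq:three}
\pr_{f_0}(\text{a transmission in the block})\le t\rho,\qquad
\pr_{f_0}(\mathsf A)\le\frac t\gamma,\qquad
\pr_{f_0}(\mathsf A^c,\ \Lambda\ge b+1)\le\varepsilon e^{-b}.
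\end{equation}
For the last bound, note that on this event $m+t<T$ and $V_{m+t}-e^b\ge e^b$.

Consider the hypothetical continuation in which nobody transmits. Let $\mathsf H$ be the event that the FC would raise the alarm in this silent block. It depends only on the context. Let $\mathsf E_k$ be the event that group $k$, hearing only silence, would transmit before that continuation ends. It depends only on the context and the observations of group $k$.

If anyone transmits in the actual block, the first group to do so has heard only silence. If nobody does, the actual block is the silent one. Thus $\bigcup_k\mathsf E_k$ is exactly the event that there is a transmission, and outside this event $\mathsf A$ and $\mathsf H$ coincide. By (\ref{eq:three}), $\pr_{f_0}(\mathsf E_k)\le t\rho$ and $\pr_Q(\mathsf H)=\pr_{f_0}(\mathsf H)\le t\rho+t/\gamma$. Therefore
\begin{equation}\label{eq:alarm}
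\pr_Q(\mathsf A)\le t\rho+\frac t\gamma+\sum_{k=1}^K\pr_Q(\mathsf E_k).
\end{equation}

Fix $\delta>0$ and let $t\to\infty$. By the law of large numbers, with $\pr_Q$-probability $1-o(1)$ the block likelihood ratio of $Q_{\C_k}$ to $f_{0,\C_k}$ is at most $e^{t(D_k+\delta)}$. Changing measure for $k\ge1$ and for $k=0$ gives, respectively,
\begin{align}
\pr_Q(\mathsf E_k)&\le t\rho\,e^{t(D_k+\delta)}+o(1),\label{eq:local}\\
\pr_Q(\mathsf A^c)&\le\pr_Q(\Lambda<b+1)+\varepsilon e^{-b}e^{t(D_0+\delta)}+o(1).\label{eq:global}
\end{align}

It suffices to treat finite $\eta$, since precision $\infty$ implies every finite precision. Suppose that $\rho\le e^{-\theta'b}$ along a sequence of thresholds, with $\theta'>\theta(\eta)$. By (\ref{eq:theta}), some $Q$ has $\ell>0$, $D_0\le(1+\eta)\ell$, and $D_k<\theta'\ell$ for all $k\ge1$. Mix $Q$ with a small amount of $f_1$. By convexity the inequality for $D_0$ becomes strict and the others remain so. Choose $\delta>0$ with
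\[
(1+\delta)(D_0+\delta)<(1+\eta)\ell,\qquad(1+\delta)(D_k+\delta)<\theta'\ell\quad(k\ge1),
\]
and take $t=\lceil(1+\delta)b/\ell\rceil$. Then (\ref{eq:alarm}) and (\ref{eq:local}) give $\pr_Q(\mathsf A)\to0$. The law of large numbers and (\ref{eq:global}) give $\pr_Q(\mathsf A^c)\to0$. This is a contradiction.
\end{IEEEproof}

\subsection{Extension to Larger Delays}
When more delay is allowed, it is optimal to let the most informative group wake up the others.

\begin{theorem}\label{th:lossy}
Let $u\ge1$. Among families with $\WADD(T)\le(u+o(1))d_b$, the smallest transmission rate is $\gamma^{-uI_{\max}/I+o(1)}$. Moreover, if $E_{f_1}e^{sL}<\infty$ for some $s>0$, then $\theta(\eta)\to I_{\max}/I$ as $\eta\downarrow0$.
\end{theorem}

\begin{IEEEproof}
For the lower bound take $Q=f_1$ and $t=\lceil(1+\delta)ub/I\rceil$ in the preceding proof. Markov's inequality gives $\pr_{f_1}(\mathsf A^c)\le\WADD(T)/t\le1/(1+\delta)+o(1)$. If $\rho\le e^{-\theta'b}$ with $\theta'>uI_{\max}/I$, then (\ref{eq:alarm}) and (\ref{eq:local}) give $\pr_{f_1}(\mathsf A)\to0$ for small $\delta$, which is impossible.

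For the upper bound we may assume $I_k=I_{\max}>0$. Run Algorithm \ref{alg} with $r_k=f_{1,\C_k}/f_{0,\C_k}$, all other $r_j=1$, and $a=ubI_k/I$. By (\ref{eq:count}), $\rho=O(a^2e^{-a})$. Since $E_{f_1}e^{-L}=E_{f_1}r_k^{-1}=1$, the Chernoff bound gives $c>0$ such that
\[
\PP_1(T'>n)\le\PP_1(\Lambda(0,n)<b)+\PP_1(G_k(0,n)<a)\le2e^{-cn}
\]
for all $n\ge(1+\delta)ub/I$. Hence $\WADD(T)\le(1+\delta)ub/I+O(1)$ for every $\delta>0$. The bounds $\gamma\le\E_\infty T<\infty$ follow as before.

For the last claim, put $\psi(s)=\log E_{f_1}e^{sL}$. Any $Q$ allowed in (\ref{eq:theta}) satisfies $s\ell\le D(Q\|f_1)+\psi(s)\le\eta\ell+\psi(s)$. So $\ell\le\psi(s)/(s-\eta)$ when $\eta<s$. Since $\psi(s)/s\to I$ as $s\downarrow0$, we get $\ell\le I+o(1)$ and $D(Q\|f_1)\to0$ uniformly as $\eta\downarrow0$. Pinsker's inequality and lower semicontinuity of divergence give $D_k(Q)\ge I_k-o(1)$. Combining this with (\ref{eq:upper}) completes the proof.
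\end{IEEEproof}

Under this moment condition, letting $\eta$ decrease slowly with $b$ shows that an excess delay of $o(1)$ permits the same exponent as an excess delay of $o(\log\gamma)$.

\section{A Sharp Threshold for the Number of Bits}\label{sec:bits}
We now examine what happens when the exponent is zero. A timer with unlimited resolution carries unlimited information, so the following restriction is imposed whenever bits are counted.

\begin{assumption}\label{as:bits}
A slot consists of rounds, and its end is determined by the public history. In each round each group sends $0$, $1$ or nothing. At most $J$ rounds per slot are entirely silent, where $J\ge1$ is fixed.
\end{assumption}

The bit rate $R$ is defined like $\rho$, with bits in place of transmissions. Call $Q$ \emph{hidden} if $Q_{\C_k}=f_{0,\C_k}$ for all $k\ge1$, and put
\begin{equation}\label{eq:etac}
\eta_c=\inf\left\{\frac{D(Q\|f_1)}{\ell(Q)}\ :\ Q\text{ hidden},\ \ell(Q)>0\right\},\qquad\inf\emptyset=\infty.
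\end{equation}

We need to know that a few bits cannot exclude a hidden law. Let $\mathcal X$ be the product of the sensor alphabets. A set $A\subset\mathcal X^t$ is a \emph{cylinder intersection} if $A=\bigcap_{k=1}^KA_k$, where membership in $A_k$ depends only on the observations of group $k$. For disjoint groups, bounds like the next one follow from blowing-up or reverse hypercontractivity \cite{shalaby,mossel}. To handle overlaps we apply the repeated Cauchy--Schwarz argument of \cite{bns} to complex measures. A related smoothness property of multiparty protocols was found by Sherstov \cite{sherstov}.

\begin{lemma}\label{lem:transfer}
Let $\mathcal X$ be finite, and let $P$ and $Q$ be strictly positive laws with the same marginal on each of $\C_1,\dots,\C_K$. For every $\kappa>0$ there is $C<\infty$ such that, for all $t$ and all cylinder intersections $A$,
\begin{equation}
Q^t(A)\ge e^{-\kappa t}\,P^t(A)^C.
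\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1.} Let $s_1,\dots,s_K$ be independent and uniform on $\{\pm1\}^t$. Let $a_1,\dots,a_K$ be complex functions of them, with $|a_k|\le1$ and $a_k$ not depending on $s_k$. We claim that for complex $\lambda_i$ with $|\lambda_i|\le3^{-K}$,
\begin{equation}\label{eq:cube}
\bigg|E\prod_{i=1}^t(1+\lambda_is_{1i}\cdots s_{Ki})\prod_{k=1}^Ka_k\bigg|\le1.
\end{equation}
For $K=1$ the function $a_1$ is constant and the claim is clear. For $K>1$, average over $s_K$ first and remove $a_K$ by the Cauchy--Schwarz inequality. With $\chi_i=s_{1i}\cdots s_{K-1,i}$, the square of the left side is at most
\[
E\prod_{i}(1+\lambda_i\chi_is_{Ki})(1+\bar\lambda_i\chi_is'_{Ki})\prod_{k<K}a_k\bar a_k'.
\]
Here $s_K'$ is an independent copy of $s_K$, and $a_k'$ is $a_k$ evaluated at that copy. For signs $s,s',\chi$,
\[
(1+\lambda\chi s)(1+\bar\lambda\chi s')=(1+|\lambda|^2ss')(1+\lambda'\chi),\qquad
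\lambda'=\frac{\lambda s+\bar\lambda s'}{1+|\lambda|^2ss'},
\]
and $|\lambda'|\le3|\lambda|$ when $|\lambda|\le1/3$. Condition on $s_K,s_K'$ and apply the claim for $K-1$. This bounds the square by $E\prod_i(1+|\lambda_i|^2s_{Ki}s'_{Ki})=1$, which proves (\ref{eq:cube}).

\emph{Step 2.} Put $\Delta=Q-P$ and $P_z=P+z\Delta$ for complex $z$. We show that the polynomial $F(z)=P_z^t(A)$ has modulus at most one near $[0,1]$.

Fix a point $o\in\mathcal X$. For $y\in\mathcal X$ and $s\in\{\pm1\}^K$, let $y(s)$ agree with $y$ on $\bigcap_{k:s_k=-1}\C_k$ and with $o$ elsewhere. An intersection of no groups means all sensors. The restriction of $y(s)$ to $\C_k$ does not depend on $s_k$. If some $s_k=-1$, then $y(s)$ is a function of $y_{\C_k}$, so $\sum_y\Delta(y)\delta_{y(s)}=0$, where $\delta$ denotes a point mass. Hence
\[
\Delta=\sum_y\Delta(y)\sum_ss_1\cdots s_K\,\delta_{y(s)}.
\]
Define $\nu_{y,\lambda}=2^{-K}\sum_s(1+\lambda s_1\cdots s_K)\delta_{y(s)}$. Let $\alpha=\min_y\min\{P(y),Q(y)\}/|\mathcal X|$. For $x\in[0,1]$ and complex $w$,
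\[
P_{x+w}=\Big(P_x-\alpha\sum_y\nu_{y,0}\Big)+\alpha\sum_y\nu_{y,\lambda_y},\qquad\lambda_y=\frac{2^Kw\Delta(y)}{\alpha}.
\]
The bracket is a nonnegative measure of mass $1-\alpha|\mathcal X|$. If $|w|\le\alpha6^{-K}$, then $P_{x+w}$ is thus a convex combination of point masses and measures $\nu_{y,\lambda}$ with $|\lambda|\le3^{-K}$. Expand its $t$-fold product, treating a point mass as a constant function of $s$ with $\lambda=0$. This writes $F(x+w)$ as a convex combination of expectations of the form (\ref{eq:cube}), with $a_k$ the indicator of $A_k$. So $|F(x+w)|\le1$.

\emph{Step 3.} Choose $h\in(0,1)$ with $h\max_yP(y)/Q(y)\le\kappa$. On the segment $[1-h,1]$ we have $0\le P_z\le(1+\kappa)Q$, and so $0\le F(z)\le e^{\kappa t}F(1)$. Remove this segment from the open $\alpha6^{-K}$-neighborhood of $[0,1]$. In the resulting domain the segment has harmonic measure $\omega>0$ as seen from $0$, and $\omega$ does not depend on $t$ or $A$. The two-constants theorem \cite{ransford} bounds $\log|F(0)|$ by the average of the boundary bounds on $\log|F|$ under harmonic measure. Thus $F(0)\le(e^{\kappa t}F(1))^\omega$. Take $C=1/\omega$.
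\end{IEEEproof}

\begin{theorem}\label{th:bits}
Let $\mathcal X$ be finite and let $f_0,f_1$ be strictly positive.
\begin{enumerate}
\item If $0<\eta<\eta_c$, then $\theta(\eta)>0$ and the smallest bit rate at precision $\eta$ is $\gamma^{-\theta(\eta)+o(1)}$. The same holds for $\eta=\infty$ if every hidden law has $\ell(Q)<0$.
\item If $\eta_c<\eta\le\infty$, there is $c>0$ such that every family with precision $\eta$ has $R\ge c$ and $\rho\ge c/\log\gamma$ for all large $b$. Both orders are attained by an exactly optimal procedure.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part 1.} For finite $\eta$ the set $\{Q:D(Q\|f_1)\le\eta\ell(Q)\}$ is compact. On it $\ell>0$, since $\ell=0$ would force $Q=f_1$. By (\ref{eq:etac}) it contains no hidden law. So $\max_{k\ge1}D_k$ has a positive minimum there, and $\theta(\eta)>0$ because $\ell$ is bounded. For $\eta=\infty$ use the compact set $\{\ell\ge0\}$ instead. An alert of length $t$ in Algorithm \ref{alg} takes $O(t)$ bits, so (\ref{eq:count}) bounds $R$ up to a constant factor. Theorem \ref{th:conv} gives the matching lower bound.

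\emph{Part 2, lower bounds.} We may take $\eta$ finite. Choose a hidden $Q$ with $D_0<(1+\eta)\ell$. After mixing in a little of $f_0$ it is also strictly positive. Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
(1+\delta)(D_0+2\delta)<(1+\eta)\ell,
\end{equation}
and use the block from the proof of Theorem \ref{th:conv} with $t=\lceil(1+\delta)b/\ell\rceil$. By (\ref{eq:global}), $\pr_Q(\mathsf A)\to1$. Since $Q$ is hidden, $\pr_Q(\mathsf E_k)=\pr_{f_0}(\mathsf E_k)\le t\rho$. So (\ref{eq:alarm}) gives $(K+1)t\rho\ge1-o(1)$, which is the bound on $\rho$.

For the bits, let $Z$ be the set of blocks $x$ with $\Lambda\ge b+1$ and $Q^t(x)\le e^{t(D_0+\delta)}f_0^t(x)$. By Hoeffding's inequality there is $\kappa\in(0,\delta/2)$ with $Q^t(Z^c)\le e^{-3\kappa t}$ for large $b$. Let $C$ be given by Lemma \ref{lem:transfer} for $P=f_0$ and this $\kappa$.

Given the context, a transcript of the block with at most $\beta t$ bits is a word of length at most $K(J+\beta)t$ in the letters $0$, $1$ and blank. No complete transcript is a prefix of another, so they stay distinct when padded with blanks. Their number is therefore at most $e^{tg(\beta)}$, where $g(\beta)=\beta\log(2eK(J+\beta)/\beta)$. Fix $\beta>0$ with $Cg(\beta)<\kappa$.

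Suppose $R\le\beta/4$ for arbitrarily large $b$. Under $\pr_{f_0}$ the block carries at most $tR$ bits on average. By Markov's inequality and (\ref{eq:three}), with probability at least $1/2$ it has no alarm and at most $\beta t$ bits. On a set of contexts of probability at least $1/4$, the conditional probability of this event is at least $1/4$. For each such context, some single transcript without an alarm is produced by a set $A$ of blocks with $f_0^t(A)\ge e^{-tg(\beta)}/4$.

This $A$ is a cylinder intersection, because each group can check by itself that its actions agree with the transcript. Lemma \ref{lem:transfer} gives $Q^t(A)\ge2e^{-2\kappa t}$ for large $b$. Hence $Q^t(A\cap Z)\ge e^{-2\kappa t}$ and $f_0^t(A\cap Z)\ge e^{-t(D_0+2\delta)}$. Averaging over contexts in the last bound of (\ref{eq:three}) gives
\[
\varepsilon e^{-b}\ge\tfrac14e^{-t(D_0+2\delta)}.
\]
By (\ref{eq:delta}) this contradicts precision $\eta$.

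\emph{Part 2, upper bounds.} Let $w=\lfloor b/(2\max L)\rfloor$. At each multiple $n$ of $w$, every group sends all its unsent observations in one message. If $\log V_n<b/2$, CUSUM cannot stop in the next $w$ slots. Otherwise the groups report in each of these slots. The FC can thus stop at $T_b$, and $R=O(1)$. Counting as in (\ref{eq:count}),
\[
\rho\le\frac Kw+Kw\sum_{t\ge1}\PP_\infty\big(\Lambda(0,t)\ge b/2\big)=O(1/b).
\]
\end{IEEEproof}

\section{The Role of Decomposability}\label{sec:graph}
Suppose that $f_0$ and $f_1$ are strictly positive on finite alphabets, and that each is Markov with respect to a graph whose cliques lie inside groups. The two graphs may differ and need not be decomposable. By the Hammersley--Clifford theorem \cite{lauritzen}, $L$ is a sum of functions of single groups. Every hidden law then has $\ell(Q)=\ell(f_0)<0$. By Theorem \ref{th:bits}, exact optimality is possible at a polynomially small bit rate. Decomposability is what makes the exponent uniform in the model.

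\begin{theorem}\label{th:graph}
Let the groups be the $K$ maximal cliques of a graph $\mathcal G$, and fix $\eta\in(0,\infty]$. Take the infimum of $\theta(\eta)$ over all pairs of distinct, strictly positive laws on finite alphabets that are Markov with respect to $\mathcal G$. This infimum is $1/K$ if $\mathcal G$ is decomposable, and $0$ otherwise.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal G$ be decomposable, with its cliques in a perfect order and with separators $\mathcal S_1=\emptyset,\mathcal S_2,\dots,\mathcal S_K$. Each $f_j$ is the product of the conditional laws $f_j(x_{\C_k}\mid x_{\mathcal S_k})$ \cite{lauritzen}. Thus $L=\sum_k\log r_k$, where $r_k$ is the ratio of these conditional laws and $E_{f_0}r_k=1$. This is the decomposition of \cite{chen} with each separator term assigned wholly to its own clique. The Donsker--Varadhan formula gives $\ell(Q)\le\sum_{k\ge1}D_k(Q)$, so $\theta(\eta)\ge1/K$.

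To see that this is sharp, let $f_0$ be uniform on $\{\pm1\}^M$ and let $f_1\propto\exp(s\sum_k\prod_{v\in\C_k}x_v)$. No maximal clique contains another. So as $s\to0$ we have $I_k=s^2/2+O(s^3)$ and $I=Ks^2/2+O(s^3)$. Now apply (\ref{eq:upper}).

If $\mathcal G$ is not decomposable, it has a chordless cycle of length $q\ge4$. Mark one edge of the cycle. For $x\in\{\pm1\}^M$, call the marked edge violated if its endpoints agree, and call any other edge of the cycle violated if its endpoints differ. The number $N(x)$ of violated edges is odd, and every odd pattern of violations arises from equally many $x$. Let $f_1$ be uniform and let $f_0\propto s^{N(x)}$. Both laws are Markov with respect to $\mathcal G$.

As $s\to0$, $f_0$ concentrates on $\{N=1\}$, so $I\to\infty$. Each edge of the cycle is violated with probability tending to $1/q$. A clique meets the cycle in at most two vertices, which are adjacent. By symmetry under a global sign change, its marginal under $f_0$ therefore has a strictly positive limit. Hence $I_{\max}$ stays bounded, and (\ref{eq:upper}) gives $\theta(\eta)\to0$.
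\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
The values below are evaluations of (\ref{eq:theta}) and (\ref{eq:etac}). No simulation is involved.

\begin{example}[Gaussian mean shift]
Let $f_0=\mathcal N(\bm0,\bm\Sigma)$ and $f_1=\mathcal N(\bm\mu,\bm\Sigma)$, as in the first example of \cite{chen}. Use the inner product $\langle\bm u,\bm v\rangle=\bm u^\top\bm\Sigma^{-1}\bm v$, and put $\|\bm v\|_k^2=\bm v_{\C_k}^\top\bm\Sigma_{\C_k}^{-1}\bm v_{\C_k}$. A law with mean $\bm v$ has $\ell=\langle\bm\mu,\bm v\rangle-\|\bm\mu\|^2/2$ and $D_k\ge\|\bm v\|_k^2/2$, with equality for $\mathcal N(\bm v,\bm\Sigma)$. Rescaling $\bm v$ so that $\langle\bm\mu,\bm v\rangle=\|\bm\mu\|^2$ minimizes all the ratios $D_k/\ell$ at once. The exponent is thus the value of the convex program
\begin{equation}
\theta(\eta)=\min\left\{\max_{k\ge1}\frac{\|\bm v\|_k^2}{\|\bm\mu\|^2}\ :\ \langle\bm v-\bm\mu,\bm\mu\rangle=0,\ \ \|\bm v-\bm\mu\|^2\le\eta\|\bm\mu\|^2\right\}.
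\end{equation}

Take $50$ independent unit-variance sensors, each forming its own group, with $\bm\mu$ proportional to $(7,1,\dots,1)$. At that scale the constraints force $v_1\ge7(1-\sqrt\eta)$ and $\max_k|v_k|\ge7/4$. For $\eta\le9/16$ the first bound is attained with $v_k=1+\sqrt\eta$ for $k\ge2$. Therefore
\begin{equation}
\theta(\eta)=\begin{cases}(1-\sqrt\eta)^2/2,&0<\eta\le9/16,\\[2pt] 1/32,&9/16\le\eta\le\infty.\end{cases}
\end{equation}
A vanishing excess delay needs $\gamma^{-1/2+o(1)}$ transmissions per slot, while an excess delay of exactly zero needs $\gamma^{-1/32+o(1)}$. Ordering uses at least one transmission per slot for every $\gamma$.
\end{example}

\begin{example}[A change in dependence]
Take two binary sensors, each forming its own group. Let $f_0$ be uniform, and let $f_1(0,0)=0.6$, $f_1(1,1)=0.3$ and $f_1(0,1)=f_1(1,0)=0.05$. Then $I_{\max}/I\approx0.109$. A hidden law is determined by the probability $q$ that the sensors agree. It has $\ell=\frac q2\log2.88+(1-q)\log0.2$, and $D_0$ is the divergence of a coin of bias $q$ from a fair coin. By the Donsker--Varadhan formula, the minimum of $D_0/\ell$ over $\ell>0$ is the positive root of
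\[
2.88^{s/2}+0.2^{s}=2.
\]
This gives $\eta_c=s-1\approx0.158$. An excess delay of $\gamma^{-0.15}$ can be reached at a polynomially small bit rate. An excess delay of $\gamma^{-0.17}$ requires a bit rate that is bounded away from zero.
\end{example}

\section{Conclusion}\label{sec:concl}
The optimal exponent of the pre-change transmission rate has been determined for arbitrary dependence and arbitrary groups, from exact optimality up to a constant multiple of the optimal delay. Local CUSUM tests with occasional polling attain it. For finite alphabets, polynomial savings in bits end abruptly when the required precision forces the network to notice patterns that no single group can see. Decomposability is not needed for these savings, but it is necessary and sufficient for an exponent that holds uniformly over the models on a graph.

The results identify exponents for a fixed network. They do not identify the factors hidden in $\gamma^{o(1)}$, or the bit rate at $\eta=\eta_c$. Algorithm \ref{alg} also relies on feedback and on stored observations, and the corresponding tradeoffs without these resources are not treated here.

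\begin{thebibliography}{99}
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol. 14, 1986.
\bibitem{mei} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{banerjee} T. Banerjee and V. V. Veeravalli, ``Data-efficient minimax quickest change detection in a decentralized system,'' arXiv:1408.4747.
\bibitem{fellouris} G. Fellouris and G. V. Moustakides, ``Bandwidth and energy efficient decentralized sequential change detection,'' arXiv:1210.2029.
\bibitem{dilman} M. Dilman and D. Raz, ``Efficient reactive monitoring,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 20, 2002.
\bibitem{huang} L. Huang, M. Garofalakis, A. D. Joseph, and N. Taft, ``Communication-efficient tracking of distributed cumulative triggers,'' Tech. Rep. UCB/EECS-2006-139, Univ. California, Berkeley, 2006.
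\bibitem{keren} D. Keren, G. Sagy, A. Abboud, D. Ben-David, A. Schuster, I. Sharfman, and A. Deligiannakis, ``Geometric monitoring of heterogeneous streams,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol. 26, 2014.
\bibitem{han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{shalaby} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
\bibitem{watanabe} S. Watanabe, ``Neyman--Pearson test for zero-rate multiterminal hypothesis testing,'' arXiv:1611.08175.
\bibitem{chen} Y. Chen, R. S. Blum, and B. M. Sadler, ``Ordering for communication-efficient quickest change detection in a decomposable graphical model,'' arXiv:2008.03871.
\bibitem{blum} R. S. Blum and B. M. Sadler, ``Energy efficient signal detection in sensor networks using ordered transmissions,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
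\bibitem{carbery} A. Carbery, T. S. H\"anninen, and S. I. Valdimarsson, ``Multilinear duality and factorisation for Brascamp--Lieb-type inequalities,'' \emph{J. Eur. Math. Soc.}, vol. 25, 2023.
\bibitem{fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, 1953.
\bibitem{komlos} J. Koml\'os, ``A generalization of a problem of Steinhaus,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 18, 1967.
\bibitem{mossel} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{bns} L. Babai, N. Nisan, and M. Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol. 45, 1992.
\bibitem{sherstov} A. A. Sherstov, ``Communication lower bounds using directional derivatives,'' \emph{J. ACM}, vol. 61, 2014.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
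\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models}. Oxford Univ. Press, 1996.
\end{thebibliography}

\end{document}
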